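# Convergence and Cycling of Rothman's Algorithm for Positive Definite Sparse Covariance Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Rothman (2012) introduced positive definite sparse covariance estimation (PDSCE) together with a row-by-row algorithm. The algorithm is still a standard baseline, but to our knowledge its convergence has not been settled. We study it with an unpenalized diagonal and exact Lasso solves, and show that it is a dual method governed by variance inflation. It converges whenever its iterates eventually keep every variance at most twice the sample variance. It converges locally whenever the solution inflates every variance by a factor less than two. This factor is sharp: for every $r>2$ there is a correlation matrix on which, for all small barrier parameters, the inflation is below $r$, the solution is unstable, and the algorithm has an orbit of period two. On a badly scaled $3\times3$ covariance matrix, the algorithm oscillates forever from the diagonal start. We then give a safeguarded randomized version that converges on every input. In expectation it needs $\mathcal O(d\nu\hat\alpha^{-1}\log(1/\epsilon))$ row updates, where $\nu$ is an explicit variance bound and $\hat\alpha$ is the smallest eigenvalue of the solution.

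## 1 Introduction

Covariance estimates are inputs to discriminant analysis, principal component analysis and portfolio selection. In high dimensions they are often regularized by thresholding the sample covariance matrix $S$ (Rothman, Levina, and Zhu 2009), which can destroy positive definiteness. The PDSCE problem restores it with a barrier:

$$\min_{\Sigma\succ0}\ \tfrac12\|\Sigma-S\|_F^2-\tau\log\det\Sigma+\|W\circ\Sigma\|_1. \tag{1}$$

Several algorithms are available for (1). Rothman (2012) updates one row and column at a time by solving a Lasso problem. Kyrillidis et al. (2014) use a proximal Newton method, and Wei and Zhao (2023) a proximal gradient method. Recently, Li, Xia, and Zhao proposed a dual proximal gradient method (DPGM) and compared all four.

That comparison treats Rothman's algorithm as primal block coordinate minimization (BCM). It assigns the algorithm a linear rate from the general theory of such methods (Li et al. 2018), and observes that its output is guaranteed positive definite only upon convergence. Xue, Ma, and Zou (2012), however, had described its convergence as unknown. We therefore ask: *what does this algorithm minimize, and when does it converge?*

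We show that it works on a dual problem, but uses an outdated value of one variance in each step. This lag is harmless up to a variance inflation of two and can cause cycling beyond it. A scalar safeguard, combined with random row selection, gives a global linear rate. Table 1 summarizes the results.

| Method | Reference | Guarantee | Scope |
|---|---|---|---|
| BCM | quoted by Li, Xia, and Zhao | $\mathcal O(dL^2\mu^{-2}\log\frac1\epsilon)$ iterations | does not hold for Rothman's iteration (Theorem 4, Proposition 8) |
| DPGM | Li, Xia, and Zhao | $\mathcal O(L\mu^{-1}\log\frac1\epsilon)$ iterations | every input |
| Rothman's iteration | Theorems 3 and 4 | converges locally | inflation below 2 (sharp) |
| Safeguarded iteration | Theorem 7 | $\mathcal O(d\nu\hat\alpha^{-1}\log\frac1\epsilon)$ row updates | every input, in expectation |

Table 1: Guarantees for (1). The constants are defined in Sections 2 and 5.

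The closest earlier work concerns the graphical lasso. Banerjee, El Ghaoui, and d'Aspremont (2008) and Mazumder and Hastie (2012) showed that its row-by-row solver is exact block ascent on a dual problem, and we borrow this viewpoint. There the dual diagonal is constant, so no lag occurs. The failures found by Mazumder and Hastie come from infeasible warm starts, whereas our cycles consist of dual feasible points. The form of our rate was suggested by rates for Gibbs samplers (Roberts and Sahu 1997; Ascolani, Lavenant, and Zanella 2024), though we do not use those results.

## 2 Preliminaries

### Notations

Throughout, $d\ge2$, $\tau>0$, and $S\succeq0$ has diagonal entries $s_j>0$. The weight matrix $W$ is symmetric and nonnegative with zero diagonal. *Penalty $\rho$* means that all its off-diagonal entries equal $\rho$. Soft thresholding is $\mathcal T(X)_{ij}=\operatorname{sign}(X_{ij})(|X_{ij}|-W_{ij})_+$, and we also apply it to columns.

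The solution of (1) is $\hat\Sigma$, and $\hat\alpha=\lambda_{\min}(\hat\Sigma)$. Its *inflation* is $\max_j\hat\Sigma_{jj}/s_j$. We put

$$m_j=\Big(\tau+\tfrac14\sum_{i\ne j}\mathcal T(S)_{ij}^2\Big)^{1/2}.$$

### Eigenvalue bounds

Let $\phi(x)=(x+\sqrt{x^2+4\tau})/2$. Li, Xia, and Zhao (Theorem 1) show that $\alpha I\preceq\hat\Sigma\preceq\beta I$, where

$$\alpha=\phi\big(\lambda_{\min}(S)-d\max_{ij}W_{ij}\big),\qquad \beta=\phi\big(\lambda_{\max}(S)+d\max_{ij}W_{ij}\big).$$

They set $L=1+\tau/\alpha^2$ and $\mu=1+\tau/\beta^2$. We use these quantities only for comparison.

## 3 A Dual Formulation of the Row Update

For $Z\succ0$, define

$$\Phi(Z)=\varphi(Z)-\tau\log\det Z,\qquad \varphi(Z)=\tfrac12\|\mathcal T(S+Z)\|_F^2 .$$

**Lemma 1.** *The function $\Phi$ has compact sublevel sets and a unique minimizer $\hat Z$, and $\hat\Sigma=\mathcal T(S+\hat Z)=\tau\hat Z^{-1}$. Moreover,*

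$$\|\mathcal T(S+Z)-\hat\Sigma\|_F^2\le2\big(\Phi(Z)-\Phi(\hat Z)\big).$$

Fix a row $j$ and a number $\sigma>0$. Write $A=Z_{-j,-j}$, $\zeta=Z_{jj}$, $b=S_{-j,j}$ and $w=W_{-j,j}$, and compute

$$x=\arg\min_x\ \tfrac12x^\top(I+A/\sigma)x-b^\top x+\|w\circ x\|_1,\qquad z^+=-\frac{Ax}{\sigma},\qquad \zeta^+=\frac\tau\sigma+\frac{x^\top Ax}{\sigma^2}. \tag{2}$$

Let $U_j(Z,\sigma)$ be $Z$ with row and column $j$ replaced by $z^+$ off the diagonal and $\zeta^+$ on it. Equivalently,

$$U_j(Z,\sigma)=RZR^\top+(\tau/\sigma)e_je_j^\top, \tag{3}$$

where $R$ is the identity with row $j$ replaced by $-x^\top/\sigma$ off the diagonal and $0$ on it. The Lasso objective is strongly convex, so $U_j$ is continuous, even on positive semidefinite matrices.

**Lemma 2.** *Let $Z\succ0$ and $Z^+=U_j(Z,\sigma)$.*

*(a) Among positive definite matrices that agree with $Z$ outside row and column $j$, the matrix $Z^+$ is the unique minimizer of*

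$$\Phi_\sigma(X)=\Phi(X)-\tfrac12(s_j+X_{jj}-\sigma)^2 .$$

*(b) As functions of $\sigma$, $\zeta^+$ is nonincreasing and $\sigma^2\zeta^+$ is nondecreasing. Also $\sigma\zeta^+\le m_j^2$.*

*(c) If $\sigma=s_j+\zeta$, then with $\Delta=\sqrt{\zeta^+}-\sqrt\zeta$,*

$$\Phi(Z)-\Phi(Z^+)\ge\Delta^2\big(s_j-\zeta^++\tfrac12\Delta^2\big).$$

## 4 The Existing Row-by-Row Algorithm

Rothman's algorithm maintains a working inverse $\Omega$. In the variable $Z=\tau\Omega$, it is

$$Z\leftarrow U_j(Z,\ s_j+Z_{jj}),\qquad j=1,\dots,d,\ 1,\dots,d,\ \dots \tag{4}$$

Each step stores $(x,\sigma)$ as column $j$ of the covariance iterate. We call $d$ consecutive steps, starting at $j=1$, a *sweep*. The *diagonal start* is $Z_0=\tau\operatorname{diag}(S)^{-1}$.

By Lemma 2(a), each step minimizes $\Phi$ over a row after linearizing the term $\frac12(s_j+Z_{jj})^2$ at its old value. Lemma 2(c) shows when this is safe.

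### Convergence

**Theorem 3.** *The iterates of (4) converge to $\hat Z$, and the covariance iterates to $\hat\Sigma$, in each of the following cases.*

1. *$Z_0\succ0$, and all but finitely many steps satisfy $s_j+\zeta^+\le2s_j$.*
2. *$Z_0\succ0$ is arbitrary, and $m_j\le s_j$ for all $j$.*
3. *The inflation is less than $2$, and $Z_0$ is sufficiently close to $\hat Z$.*

Case 1 can be monitored during a run, and case 2 can be checked beforehand.

### Cycling

**Theorem 4.**

*(a) For every $\tau>0$ there are a $3\times3$ matrix $S\succ0$ and a penalty $\rho>0$ with the following property. From the diagonal start, the $(2,2)$ entry of the covariance iterate is at least $3500\,s_2$ after every odd sweep and at most $4s_2$ after every even sweep.*

*(b) For every $r>2$ and every penalty $\rho\in(0,1)$, there is a positive definite correlation matrix $S$ such that, for all sufficiently small $\tau$:*

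- *the inflation is less than $r$;*
- *the Jacobian of the sweep map at $\hat Z$ has an eigenvalue less than $-1$;*
- *the sweep map has a positive definite orbit of period exactly two.*

Part (a) uses very unequal variances. Part (b) shows that standardizing the data does not remove the problem, and that the constant $2$ in Theorem 3 cannot be increased. We do not claim that the orbit in (b) is reached from the diagonal start.

## 5 Proposed Method: Safeguarded Row Updates

An exact row minimization of $\Phi$ corresponds to solving $\sigma=s_j+\zeta^+(\sigma)$. Iteration (4) takes one undamped fixed-point step on this equation. By Lemma 2(b), the slope of that step on a logarithmic scale lies in $[-2,0]$. Taking a geometric mean moves the slope into $[-\frac12,\frac12]$.

> **Algorithm 1: Safeguarded row updates for PDSCE**
>
> **Input:** $S,W,\tau$. Initialize $Z=\operatorname{diag}(\min\{\tau/s_j,\sqrt\tau\})$.
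>
> Repeat:
> 1. Draw $j$ uniformly at random and set $\sigma=\sigma_0=s_j+Z_{jj}$.
> 2. Compute (2) and set $F=s_j+\zeta^+$.
> 3. If $3|F-\sigma|>|\sigma-\sigma_0|$, set $\sigma\leftarrow\sqrt{\sigma F}$ and return to step 2.
> 4. Set $Z\leftarrow U_j(Z,\sigma)$.
>
> **Output:** $\mathcal T(S+Z)$.

Let $\delta_j(Z)$ be the largest decrease of $\Phi$ obtainable by changing only row and column $j$ of $Z$. Put

$$\nu=\tfrac32\max_j(s_j+m_j).$$

**Lemma 5.** *We have $\hat\Sigma_{jj}\le\nu$, and Algorithm 1 maintains $s_j+Z_{jj}\le\nu$, for all $j$. Each update of row $j$ decreases $\Phi$ by at least $\frac34\delta_j(Z)$ and solves at most $7+\log_2(1+\log(\nu/s_j))$ Lasso problems.*

**Computation costs.** No eigendecomposition is needed, and the safeguard multiplies the number of Lasso solves by a doubly logarithmic factor. As in Table 1, we count outer iterations and treat these solves as exact.

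## 6 Convergence Analysis

The main step is a global inequality. It involves the smallest eigenvalue of the solution, but no eigenvalue of the current iterate.

**Lemma 6.** *If $Z\succ0$, and $s_j+Z_{jj}\le\nu$ and $\hat\Sigma_{jj}\le\nu$ for all $j$, then*

$$\sum_{j=1}^d\delta_j(Z)\ge\frac{\hat\alpha}{120\,\nu}\big(\Phi(Z)-\Phi(\hat Z)\big).$$

Lemmas 1, 5 and 6, averaged over $j$, give the rate.

**Theorem 7.** *After $t$ row updates of Algorithm 1,*

$$\tfrac12\,\mathbb E\|\mathcal T(S+Z_t)-\hat\Sigma\|_F^2\le\mathbb E\big[\Phi(Z_t)-\Phi(\hat Z)\big]\le\Big(1-\frac{\hat\alpha}{160\,\nu d}\Big)^t\big(\Phi(Z_0)-\Phi(\hat Z)\big).$$

The matrix $\tau Z_t^{-1}$ is always positive definite. By Lemma 1, the thresholded output is positive definite once the gap in $\Phi$ is below $\hat\alpha^2/2$.

Since $1/\hat\alpha\le\sqrt{L/\tau}$, the work of $\mathcal O(\nu\sqrt{L/\tau}\log(1/\epsilon))$ sweeps suffices. For correlation matrices with fixed $\rho$ and $\tau$, this is $\mathcal O(d^{3/2}\log(1/\epsilon))$ sweeps, while the DPGM bound is of order $d^2\log(1/\epsilon)$ iterations. This compares iteration bounds, not running times.

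The factor $d\nu/\hat\alpha$ cannot be improved in general.

**Proposition 8.** *Let $d$ be even, $W=0$ and $\tau\le0.01$, and let $S$ be block diagonal with $2\times2$ all-ones blocks. Then $L=2$, $\nu\le3$ and $\hat\alpha=\sqrt\tau$. Starting from $Z_0=\tau I$, any $t\le d/(64\sqrt\tau)$ updates $U_j(\cdot,\sigma)$ with $\sigma\ge1$, in any order, leave*

$$\|\mathcal T(S+Z_t)-\hat\Sigma\|_F^2\ge\tfrac1{32}\|\mathcal T(S+Z_0)-\hat\Sigma\|_F^2 .$$

This covers both (4) and Algorithm 1. On this input (4) converges, by case 2 of Theorem 3. Thus the BCM bound in Table 1 fails for (4) even on inputs where it converges.

## 7 Conclusion

Rothman's algorithm is a dual row method with a lagged variance. It converges when variances are at most doubled along the run, and it can cycle at inflation arbitrarily close to two. A safeguarded randomized version converges linearly in expectation on every input. We have not run numerical experiments, and how often cycling occurs on real standardized data remains open.

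## Appendix: Proofs

### Proof of Lemma 1

The function $\varphi$ is convex, with $1$-Lipschitz gradient $\mathcal T(S+Z)$, so $\Phi$ is strictly convex. Hadamard's inequality gives $\Phi\ge\sum_j[\frac12(s_j+Z_{jj})^2-\tau\log Z_{jj}]$. Together with $\Phi\ge-\tau\log\det Z$, this makes the sublevel sets compact.

The minimizer satisfies $\mathcal T(S+\hat Z)=\tau\hat Z^{-1}$. For $\Sigma=\tau\hat Z^{-1}$ this reads $\Sigma=\mathcal T(S+\tau\Sigma^{-1})$, the optimality condition of (1). Finally, $\Phi(Z)-\Phi(\hat Z)=D+K$, where

$$D=\varphi(Z)-\varphi(\hat Z)-\langle\hat\Sigma,Z-\hat Z\rangle,\qquad K=\langle\hat\Sigma,Z\rangle-\tau d+\tau\log\det(Z^{-1}\hat Z). \tag{5}$$

Here $K=\tau\sum_i(\xi_i-1-\log\xi_i)\ge0$, with $\xi_i$ the eigenvalues of $\hat Z^{-1}Z$. Convexity and smoothness give $D\ge\frac12\|\nabla\varphi(Z)-\nabla\varphi(\hat Z)\|_F^2$. ∎

### Proof of Lemma 2

(a) Parametrize a row $(z,\zeta)$ by $v=(A^{-1/2}z,\sqrt{\zeta-z^\top A^{-1}z})\in\mathbb R^{d-1}\times(0,\infty)$. Then $\zeta=\|v\|^2$ and, up to a constant,

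$$\Phi_\sigma=\psi(v)+\sigma\|v\|^2,\qquad \psi(v)=\|\mathcal T(b+A^{1/2}v_{1:d-1})\|^2-2\tau\log v_d .$$

The function $\psi$ is convex. Stationarity means $v_d^2=\tau/\sigma$ and $z=-A\mathcal T(b+z)/\sigma$. The Lasso optimality condition is $x=\mathcal T(b+z^+)$, so (2) solves these equations.

(b) Let $v,v'$ be the minimizers for $\sigma<\sigma'$, with norms $r,r'$. Monotonicity of $\nabla\psi$ gives $\langle\sigma v-\sigma'v',v-v'\rangle\le0$. By Cauchy–Schwarz, $(\sigma r-\sigma'r')(r-r')\le0$. This forces $r\ge r'$ and $\sigma r\le\sigma'r'$.

Next, $\sigma\zeta^+=\tau-x^\top z^+$. Since $x=\mathcal T(b+z^+)$,

$$-x_iz_i^+=-x_i^2+b_ix_i-w_i|x_i|\le\tfrac14(|b_i|-w_i)_+^2 .$$

Summing gives $\sigma\zeta^+\le m_j^2$. This last argument also works for singular $A$.

(c) Let $r=\sqrt\zeta$ and $r_+=\sqrt{\zeta^+}$. Strong convexity in $v$ gives $\Phi_\sigma(Z)-\Phi_\sigma(Z^+)\ge\sigma\Delta^2$. Hence

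$$\Phi(Z)-\Phi(Z^+)\ge\Delta^2\big(s_j+r^2-\tfrac12(r+r_+)^2\big)=\Delta^2\big(s_j-r_+^2+\tfrac12\Delta^2\big).\qquad∎$$

We record a consequence of (a).

**(★)** If a step of (4) has $\zeta^+=\zeta$, then either $\Phi$ strictly decreases, or $Z^+=Z$ and row $j$ of $\nabla\Phi(Z)$ vanishes.

Indeed, $\Phi=\Phi_\sigma$ at both $Z$ and $Z^+$, and $\nabla\Phi(Z)=\nabla\Phi_\sigma(Z)$.

### Proof of Theorem 3

*Case 1.* Eventually each step decreases $\Phi$ by at least $\Delta^4/2$. So the iterates stay in a compact set, $\Phi$ converges, and $\Delta\to0$.

Let $\bar Z$ be a limit point of the iterates at the starts of sweeps. By continuity, updating row 1 at $\bar Z$ changes neither $\Phi$ nor $\bar Z_{11}$. By (★), it fixes $\bar Z$, and row 1 of $\nabla\Phi(\bar Z)$ vanishes. Repeating this for rows $2,\dots,d$ along the same subsequence gives $\bar Z=\hat Z$. Hence $\Phi(Z_t)\to\Phi(\hat Z)$ and $Z_t\to\hat Z$. By continuity, each stored column converges to the corresponding column of $\hat\Sigma$.

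*Case 2.* Here $\zeta^+\le m_j^2/\sigma\le s_j$, so case 1 applies.

*Case 3.* Every step fixes $\hat Z$, and $\hat Z_{jj}<s_j$. So on some sublevel set $\{\Phi\le\Phi(\hat Z)+\epsilon\}$, every step has $\zeta^+<s_j$. This set is invariant by Lemma 2(c), and case 1 applies. ∎

### Proof of Theorem 4(a)

Let $s=\sqrt\tau/100$, $a=\sqrt{0.8s}$ and $k=\sqrt{0.6}$. For a large parameter $B$, put

$$C=\begin{pmatrix}1&a&k\\a&s&ak\\k&ak&1\end{pmatrix},\qquad u=(B^3,1,B),\qquad S_{ij}=u_iu_jC_{ij},\qquad\rho=B^2 .$$

The Schur complement of $C_{11}$ is $\operatorname{diag}(0.2s,0.4)$, so $S\succ0$.

Rescale by $X_{il}=u_iu_lZ_{il}$, $\tilde x_i=x_i/(u_iu_j)$ and $\tilde\sigma=\sigma/u_j^2$. Formula (3) keeps its form, with $\tilde\sigma=C_{jj}+X_{jj}/u_j^4$. The entry $\tilde x_i$ is the soft threshold of $C_{ij}+X^+_{ij}/(u_iu_j)^2$ at level $\rho/(u_iu_j)$. These levels are $B^{-1},B^{-2},B$ for the pairs $12,13,23$.

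We have $u_iu_j\ge B$ for $i\ne j$, and $X_{ij}^+$ is linear in $\tilde x$. Thus $\tilde x$ stays bounded on bounded sets of $X\succeq0$ as $B\to\infty$. Uniformly on such sets, $(\tilde x;\tilde\sigma)$ approaches

$$(a,k;\,1)\ \text{ in row 1},\qquad(a,0;\,s+X_{22})\ \text{ in row 2},\qquad(k,0;\,1)\ \text{ in row 3}.$$

Observe $p=1+X_{22}/s$ and $h=X_{11}/\tau$ just after each update of row 1. In the limit, updating rows $2,3,1$ gives

$$p'=1+10^4\Big(\frac1p+\frac{0.8h}{p^2}\Big),\qquad h'=1+\gamma+\gamma^2h,\qquad\gamma=0.6+\frac{0.8}p,$$

and $X_{33}'=\tau(1+0.6h)$. Consider the boxes

$$\mathcal L=[1,4]\times[2,11],\qquad\mathcal H=[3500,10^5]\times[2,24].$$

On $\mathcal L$ we have $3501\le p'\le98001$ and $2.32\le h'\le23.96$. On $\mathcal H$ we have $1.1\le p'\le3.88$ and $2.32\le h'\le10.3$. In both cases $X_{33}'\le15.4\tau$.

So each box maps into the interior of the other. The matrices $X\succeq0$ with $(p,h)$ in a box and $X_{33}\le20\tau$ form a compact set. The alternation therefore persists for all large $B$.

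From the diagonal start, the first observation tends to $(p,h)=(10001,2.4)$, which is interior to $\mathcal H$, and $X_{33}=\tau$. The variance stored by the next update of row 2 is $sp$. ∎

### Proof of Theorem 4(b)

**Step 1: the input.** Fix $r_0\in(2,r)$ and $0<\eta<(r_0-2)/r_0$. Let $\Lambda=(1+\eta)/(r_0\eta)$ and

$$C=\Lambda\varepsilon^2\begin{pmatrix}1&2\\2&4+\eta\end{pmatrix},\qquad\tilde C=\Lambda\varepsilon^2\begin{pmatrix}1&-2\\2&4+\eta\end{pmatrix}.$$

Choose $\varepsilon>0$ so small that $\varepsilon<\sqrt\rho-\rho$ and $C_{22}+\rho<1$. Direct calculation gives

$$\varepsilon^2\mathbf 1^\top C^{-1}\mathbf 1=r_0,\qquad\varepsilon^2\mathbf 1^\top\tilde C^{-1}\mathbf 1=\frac{5+\eta}{\Lambda(8+\eta)}<r_0-2. \tag{6}$$

Let $d=2n+1$, with index 1 followed by two consecutive groups of size $n$. Define a symmetric matrix $T$ with unit diagonal as follows. Set $T_{1i}=\varepsilon$ for $i>1$, and $T_{ii'}=C_{kl}$ for distinct indices in groups $k$ and $l$. Put $S=T+\rho(\mathbf 1\mathbf 1^\top-I)$.

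The matrix $S$ is the block expansion of

$$\begin{pmatrix}1&(\varepsilon+\rho)\mathbf 1^\top\\(\varepsilon+\rho)\mathbf 1&C+\rho\mathbf 1\mathbf 1^\top\end{pmatrix}$$

plus positive diagonal terms on the two groups. The displayed matrix is positive definite because $\mathbf 1^\top(C+\rho\mathbf 1\mathbf 1^\top)^{-1}\mathbf 1<1/\rho$ and $(\varepsilon+\rho)^2<\rho$. Hence $S\succ0$.

**Step 2: the solution.** Since $T_{-1,-1}\succ0$, the matrix $T$ has at most one nonpositive eigenvalue. A vector $v=(v_1,y_1\mathbf 1/n,y_2\mathbf 1/n)$ satisfies $Tv=-\omega v$ if

$$y=-\varepsilon v_1C_n^{-1}\mathbf 1,\qquad1+\omega=\varepsilon^2\mathbf 1^\top C_n^{-1}\mathbf 1,\qquad C_n=C+\tfrac1n\operatorname{diag}(1+\omega-C_{kk}).$$

By (6), for large $n$ there is a root $\omega>0$, and $\omega\to r_0-1$. Normalize $\|v\|^2=\omega$. Then $v_1^2\to r_0-1$, and the other coordinates are $\mathcal O(1/n)$.

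The matrix $\Sigma^\circ=T+vv^\top$ is positive semidefinite, with kernel spanned by $v$. For large $n$, its entries are positive and its diagonal entries are less than $r$.

Let $Z_\tau=\frac12(\sqrt{T^2+4\tau I}-T)$. Then $(T+Z_\tau)Z_\tau=\tau I$, and $Z_\tau\to vv^\top$ as $\tau\to0$. For small $\tau$, positivity gives $\mathcal T(S+Z_\tau)=T+Z_\tau$. Thus $\hat Z=Z_\tau$, and the inflation is less than $r$.

**Step 3: the Jacobian.** Near $(Z,\tau)=(vv^\top,0)$, the Lasso solution is the positive vector $(I+A/\sigma)^{-1}T_{-j,j}$. The sweep map is therefore given by a smooth function of $(Z,\tau)$ there. Let $\mathcal J$ be its Jacobian in $Z$ at that point. We claim that, for large $n$,

$$\det(I+\mathcal J)<0<\det(I-\mathcal J). \tag{7}$$

By (3), the derivative of step $j$ acts as $E\mapsto R_jER_j^\top$ modulo $\mathcal V=\{ve^\top+ev^\top:e\in\mathbb R^d\}$. Here $R_j=I-e_je_j^\top\Sigma^\circ/\Sigma^\circ_{jj}$ and $R_jv=v$, so $\mathcal V$ is invariant.

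On $\mathbb R^d/\langle v\rangle$, with the inner product given by $\Sigma^\circ$, each $R_j$ is the orthogonal projection onto $e_j^\perp$. Since the $e_j$ span the space, $R_d\cdots R_1$ has norm less than one there. The map induced by $\mathcal J$ modulo $\mathcal V$ is the symmetric square of this product. It contributes positive factors to both determinants in (7).

It remains to examine $\mathcal V$. At $\tau=0$, step $j$ sends a nearby rank-one matrix $uu^\top$ to the rank-one matrix obtained from

$$u_j\leftarrow-\frac{\sum_{i\ne j}T_{ij}u_i}{1+\|u\|^2}.$$

Let $N$ be the strictly lower triangular part of $T+2vv^\top$, and let $V=\operatorname{diag}(v_j^2)$. Linearizing a sweep at $u=v$ gives

$$J=-\big((1+\omega)I+N\big)^{-1}(2V+N^\top).$$

Thus $\det(I-J)$ has the sign of $\det(T+\omega I+2vv^\top)$, which is positive. Likewise, $\det(I+J)$ has the sign of $\det M$, where $M=(1+\omega)I-2V+N-N^\top$.

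The submatrix $M'=M_{-1,-1}$ is a positive diagonal matrix plus a skew-symmetric one, so $\det M'>0$. With $\ell=N_{-1,1}$, the sign of $\det M$ is that of

$$1+\omega-2v_1^2+\ell^\top M'^{-1}\ell. \tag{8}$$

The diagonal block of $M'$ on group $k$ has the form $aI+c\,[\operatorname{sign}(i-i')]$, with $a\to r_0$ and $c\to C_{kk}$. Solve this block against $\mathbf 1$, and call the solution $f$ and its sum $g$. Subtracting consecutive equations gives $f_{i+1}=\theta f_i$, where $\theta=(a-c)/(a+c)$. The first and last equations then give $1-cg=\theta^n(1+cg)$, so $g\to1/C_{kk}$.

The off-diagonal blocks of $M'$ are constant, with values tending to $-C_{12}$ above and $C_{12}$ below. The vector $\ell$ is constant on each group, with values tending to $\varepsilon$. Solving for the two group sums of $M'^{-1}\ell$ therefore gives

$$\ell^\top M'^{-1}\ell\to\varepsilon^2\mathbf 1^\top\tilde C^{-1}\mathbf 1 .$$

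By (6), the limit of (8) is negative, which proves (7). Fix such an $n$. By continuity, (7) also holds at $\hat Z$ for small $\tau$. In particular, the Jacobian there has a real eigenvalue less than $-1$.

**Step 4: the cycle.** Fix such a $\tau$. The sweep map $\mathcal M$ is continuous on the positive semidefinite cone, and its range is bounded because $\zeta^+\le m_j^2$. Its values are positive definite: by (3), a null vector of $\mathcal M(Z)$ must have its coordinates $d,d-1,\dots,1$ vanish in turn.

Let $\Pi$ be the projection onto the cone. Since $\mathcal M^2\circ\Pi$ is bounded and continuous, $\mathrm{id}-\mathcal M^2\circ\Pi$ has Brouwer degree $1$ on a large ball. By (7), its zero $\hat Z$ is nondegenerate with index $-1$. So it has another zero $Z'\succ0$.

If $\mathcal M(Z')=Z'$, every step of that sweep would have $\zeta^+=\zeta$, and (★) would force $Z'=\hat Z$. Hence $Z'$ has period exactly two. ∎

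### Proof of Lemma 5

Let $F(\sigma)=s_j+\zeta^+(\sigma)$. By Lemma 2(b), $\log F$ has slopes in $[-2,0]$ as a function of $\log\sigma$. So $F$ has a unique fixed point $\sigma_*$, which lies between $\sigma$ and $F(\sigma)$ for every $\sigma$. Also $\sigma_*\le s_j+m_j$.

We have $\Phi\ge\Phi_{\sigma_*}$, with equality at $U_j(Z,\sigma_*)$. That matrix is therefore the exact row minimizer of $\Phi$, and

$$\delta_j\ge\Phi(Z)-\Phi_{\sigma_*}(Z)=\tfrac12(\sigma_0-\sigma_*)^2 .$$

Taking $Z=\hat Z$ shows that $\hat\Sigma_{jj}\le s_j+m_j$.

At acceptance, $|\sigma_0-\sigma_*|\ge2|F-\sigma|$. Since $\Phi_\sigma\le\Phi$, the accepted value of $\Phi$ exceeds the row minimum by at most $\frac12(F-\sigma)^2\le\delta_j/4$. Moreover, $F\le\sigma_*+\frac12|\sigma_0-\sigma_*|\le\nu$ whenever $\sigma_0\le\nu$, and this condition holds initially.

If $\sigma_0=\sigma_*$, the first trial is accepted. Otherwise let $\ell_k=|\log(\sigma_k/\sigma_*)|$ for the successive trials $\sigma_k$. Then $\ell_k\le2^{-k}\ell_0$ and $\ell_0\le\log(\nu/s_j)$. For $\ell_k\le\frac12$,

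$$|F(\sigma_k)-\sigma_k|\le6\sigma_*\ell_k,\qquad|\sigma_0-\sigma_*|\ge\frac{\sigma_*\ell_0}{1+\ell_0}.$$

The test passes once $4|F(\sigma_k)-\sigma_k|\le|\sigma_0-\sigma_*|$. This holds when $2^k\ge24(1+\ell_0)$. ∎

### Proof of Lemma 6

Put $\Theta=Z^{-1}$, $\delta=\sum_j\delta_j$, $\lambda=\hat\alpha/\nu\le1$ and $E=\tau/\lambda=\nu\|\hat Z\|_2$. Note that $\tau\le\hat\Sigma_{jj}\hat Z_{jj}\le\nu^2$. With $N=\hat\Sigma\circ\hat Z$, the Schur product theorem and $\hat\Sigma\hat Z=\tau I$ give

$$0\preceq N\preceq EI,\qquad N\mathbf 1=\tau\mathbf 1,\qquad\|\hat Ze_j\|^2\le\|\hat Z\|_2\hat Z_{jj}\le E. \tag{9}$$

Write $\varphi(Z)=\sum_j\varphi_j(Ze_j)$, where $\varphi_j(y)=\frac12\sum_i(|S_{ij}+y_i|-W_{ij})_+^2$. We use $D$, $K$ and $\xi_i$ from (5).

**Step 1: nearly singular rows.** Let $\chi_j=\tau\Theta_{jj}/\nu$ and $\mathcal B=\{j:\chi_j\ge20\}$, with complement $\mathcal G$. Adding $\tau/\nu$ to $Z_{jj}$ shows that $\delta_j\ge\tau(\log(1+\chi_j)-\frac32)$. Since $\log21>3$,

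$$E|\mathcal B|\le\frac{2\delta}{3\lambda},\qquad\tau\sum_{j\in\mathcal B}\log\chi_j\le2\delta. \tag{10}$$

**Step 2: a target matrix.** Let $Y$ be $\hat Z$ with the rows and columns in $\mathcal B$ set to zero. Define

$$p_j=(Y-Z)e_j,\qquad q_j=p_j^\top\Theta p_j,\qquad a_j=e_j^\top\Theta p_j,$$

$$g_j=\varphi_j(Ze_j)-\varphi_j(Ye_j)+\tau a_j,\qquad Q=\langle\hat\Sigma,Z\rangle+\tau\operatorname{tr}(\Theta Y)-2\tau|\mathcal G| .$$

By (9), $\frac12\|Y-\hat Z\|_F^2\le E|\mathcal B|$ and $\langle\hat\Sigma,Y\rangle\le\tau d-2\tau|\mathcal B|+E|\mathcal B|$. Smoothness of $\varphi$ at $\hat Z$ then gives

$$\sum_jg_j\ge D+Q-2E|\mathcal B|. \tag{11}$$

Let $P$ be $\tau(\hat Z_{\mathcal{GG}})^{-1}$, padded with zeros. This is a Schur complement of $\hat\Sigma$, so $P\preceq\hat\Sigma$. Also $P_{\mathcal{GG}}\succeq\hat\alpha I$ and $YPY=\tau Y$. Therefore

$$\hat\alpha\sum_{j\in\mathcal G}q_j\le\operatorname{tr}\big(P(Y-Z)\Theta(Y-Z)\big)=\tau\operatorname{tr}(\Theta Y)-2\tau|\mathcal G|+\langle P,Z\rangle\le Q. \tag{12}$$

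The Fischer and Hadamard inequalities give

$$\log\det(\Theta\hat Z)\le\log\det(\Theta_{\mathcal{GG}}\hat Z_{\mathcal{GG}})+\sum_{j\in\mathcal B}\log(\chi_j/\lambda).$$

The first term on the right is at most $\operatorname{tr}(\Theta Y)-|\mathcal G|$. Using (10) and $\tau\log(1/\lambda)\le E$, we obtain

$$K\le Q+2\delta+E|\mathcal B|. \tag{13}$$

**Step 3: a trial move.** Set $t=\lambda/160$. Take a vector $y$ with $0\le y_j\le\nu-s_j$, and put $p=y-Ze_j$, $q=p^\top\Theta p$ and $a=e_j^\top\Theta p$. Suppose that $t^2q\le\nu$ and $|ta|\le\frac12$. The matrix

$$(I+te_jp^\top\Theta)Z(I+t\Theta pe_j^\top)=Z+t(e_jp^\top+pe_j^\top)+t^2q\,e_je_j^\top$$

is positive definite, with determinant $(1+ta)^2\det Z$.

By entrywise convexity, the term linear in $t$ changes $\varphi$ by at most $2t(\varphi_j(y)-\varphi_j(Ze_j))$. The last term adds at most $\frac32\nu t^2q$. Since $-\log(1+x)\le-x+x^2$ for $|x|\le\frac12$,

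$$\varphi_j(Ze_j)-\varphi_j(y)+\tau a\le\frac{\delta_j}{2t}+t\big(\tfrac34\nu q+\tau a^2\big). \tag{14}$$

**Step 4: bounding $g_j$.** Let $\mathcal H=\{j\in\mathcal G:\hat\alpha q_j>320E\}$. By (12), $E|\mathcal H|\le Q/320$. For $j\in\mathcal G$, Cauchy–Schwarz gives $\tau a_j^2\le20\nu q_j$.

If $j\in\mathcal G\setminus\mathcal H$, then $t^2q_j\le\tau/(80\nu)\le\nu$ and $|ta_j|\le\frac12$. Applying (14) with $y=Ye_j$ gives

$$g_j\le\frac{\delta_j}{2t}+\tfrac14\hat\alpha q_j. \tag{15}$$

If $j\in\mathcal R=\mathcal B\cup\mathcal H$, apply (14) with $y=0$, for which $q=Z_{jj}$ and $a=-1$. Denote its left side by $g_j^0$.

The decreasingly ordered eigenvalues satisfy $\lambda_i(Z)\le\|\hat Z\|_2\xi_i$, and $\xi\le2(\xi-1-\log\xi)+2$ for all $\xi>0$. Ky Fan's inequality then gives $\hat\alpha\sum_{j\in\mathcal R}Z_{jj}\le2K+2\tau|\mathcal R|$. Hence

$$\sum_{j\in\mathcal R}g_j^0\le\sum_{j\in\mathcal R}\frac{\delta_j}{2t}+\frac K{80}+\frac3{160}E|\mathcal R|. \tag{16}$$

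For $j\in\mathcal B$ we have $g_j=g_j^0$. For $j\in\mathcal H$, entrywise smoothness at $\hat Z$ and (9) give

$$\varphi_j(0)-\varphi_j(Ye_j)\le-\tau+\sum_{i\in\mathcal B}N_{ij}+\tfrac12E.$$

For the same $j$, we have $\tau a_j\le\sqrt{20E\hat\alpha q_j}\le\frac14\hat\alpha q_j$. Since $\mathbf 1_{\mathcal B}^\top N\mathbf 1_{\mathcal H}\le\frac12E(|\mathcal B|+|\mathcal H|)$,

$$\sum_{j\in\mathcal H}(g_j-g_j^0)\le E|\mathcal H|+\tfrac12E|\mathcal B|+\tfrac14\hat\alpha\sum_{j\in\mathcal H}q_j. \tag{17}$$

**Step 5: summation.** Add (15)–(17), and use (11), (12) and $E|\mathcal H|\le Q/320$. This gives

$$D+0.74\,Q-K/80\le80\delta/\lambda+2.52\,E|\mathcal B|.$$

Inserting (13) and then (10) yields $D+0.72K\le84\delta/\lambda$. Therefore $D+K\le120\delta/\lambda$. ∎

### Proof of Proposition 8

Here $\hat\Sigma=\phi(S)$, and each block of $\hat Z$ has eigenvalues $\sqrt\tau$ and $\sqrt{1+\tau}-1$. This gives the stated constants, as well as $\hat Z_{jj}\ge\sqrt\tau/2$ and $\|Z_0-\hat Z\|_F^2\le d\tau$.

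Updates preserve the block structure. If $a$ is the other diagonal entry of the block being updated, then

$$\zeta^+=\frac\tau\sigma+\frac a{(\sigma+a)^2}\le\tau+a .$$

After $k$ updates within a block, its diagonal entries are therefore at most $(k+1)\tau$.

At least half of the blocks receive at most $1/(16\sqrt\tau)$ updates, so their diagonal entries are at most $\sqrt\tau/4$. Thus $\|Z_t-\hat Z\|_F^2\ge d\tau/32$. Since $W=0$, we have $\mathcal T(S+Z)-\hat\Sigma=Z-\hat Z$. ∎

## References

Ascolani, F.; Lavenant, H.; and Zanella, G. 2024. Entropy contraction of the Gibbs sampler under log-concavity. arXiv preprint.

Banerjee, O.; El Ghaoui, L.; and d'Aspremont, A. 2008. Model selection through sparse maximum likelihood estimation for multivariate Gaussian or binary data. *Journal of Machine Learning Research*, 9: 485–516.

Kyrillidis, A.; Mahabadi, R. K.; Tran-Dinh, Q.; and Cevher, V. 2014. Scalable sparse covariance estimation via self-concordance. In *Proceedings of AAAI*, 1946–1952.

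Li, F.; Xia, W.; and Zhao, Z. Positive definite sparse covariance estimation via dual space optimization.

Li, X.; Zhao, T.; Arora, R.; Liu, H.; and Hong, M. 2018. On faster convergence of cyclic block coordinate descent-type methods for strongly convex minimization. *Journal of Machine Learning Research*, 18(184): 1–24.

Mazumder, R.; and Hastie, T. 2012. The graphical lasso: New insights and alternatives. *Electronic Journal of Statistics*, 6: 2125–2149.

Roberts, G. O.; and Sahu, S. K. 1997. Updating schemes, correlation structure, blocking and parameterization for the Gibbs sampler. *Journal of the Royal Statistical Society, Series B*, 59(2): 291–317.

Rothman, A. J. 2012. Positive definite estimators of large covariance matrices. *Biometrika*, 99(3): 733–740.

Rothman, A. J.; Levina, E.; and Zhu, J. 2009. Generalized thresholding of large covariance matrices. *Journal of the American Statistical Association*, 104(485): 177–186.

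Wei, Q.; and Zhao, Z. 2023. Large covariance matrix estimation with oracle statistical rate via majorization-minimization. *IEEE Transactions on Signal Processing*, 71: 3328–3342.

Xue, L.; Ma, S.; and Zou, H. 2012. Positive-definite $\ell_1$-penalized estimation of large covariance matrices. *Journal of the American Statistical Association*, 107(500): 1480–1491.
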